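# A closure condition for sums of normal cones, linear relations and operators of type (D)

Claude

*Autonomous unpublished manuscript*

**Abstract.** Burachik and Jeyakumar showed that $N_{C\cap D}=N_C+N_D$ for closed convex subsets $C,D$ of a Banach space whenever $\operatorname{Epi}\sigma_C+\operatorname{Epi}\sigma_D$ is weak* closed, and asked for an extension to maximal monotone operators. Such extensions are known when every summand is of type (D). We prove, in an arbitrary Banach space, that a finite sum of maximal monotone operators, each either linear or of type (D), is maximal monotone if their domains meet and a sum of epigraphs of conjugates of representative functions is weak* closed. The linear summands are represented by their quadratic forms. They may be unbounded and multivalued, and neither they nor the sum need be of type (D). No interior-point condition is assumed.

*2020 Mathematics Subject Classification.* Primary 47H05; Secondary 46N10, 90C25.

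*Key words and phrases.* Normal cone, closure condition, maximal monotone operator, linear relation, nonreflexive Banach space.

## 1. Introduction

Closure conditions have replaced interior points in much of convex calculus, but they have not done so for linear monotone operators on nonreflexive spaces. The aim of this paper is to extend the closure theorem for normal cones so that it admits every maximal monotone linear relation as a further summand.

Let $C$ and $D$ be closed convex subsets of a Banach space $X$ with $C\cap D\ne\emptyset$. Burachik and Jeyakumar [12, Theorem 3.1] proved that

$$N_{C\cap D}(x)=N_C(x)+N_D(x),\qquad \forall x\in C\cap D, \tag{1}$$

provided that $\operatorname{Epi}\sigma_C+\operatorname{Epi}\sigma_D$ is weak* closed. Formula (1) says exactly that $N_C+N_D$ is maximal monotone. They asked in [12, Section 5] whether a suitable extension of their condition makes a sum of maximal monotone operators maximal. A basic case arises from the variational inequality

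$$v\in Lx+N_{C\cap D}(x), \tag{2}$$

where $L$ is a maximal monotone linear relation, such as a difference operator with a boundary condition. Here one wants $L+N_C+N_D$ to be maximal monotone. In particular, each solution of (2) then has one multiplier for each constraint.

The theorem of [12] has been extended to subdifferentials [13, 10] and to infinite families of sets [17]. In reflexive spaces the question about operators was answered by Boţ, Grad and Wanka [8] and by Boţ, Csetnek and Wanka [7]. In general Banach spaces, the closure condition of Boţ and Csetnek [6], combined with a theorem of Marques Alves and Svaiter [18], gives an answer for operators of type (D); see also [9]. This class contains all subdifferentials and all maximal monotone operators on reflexive spaces. It is the widest class for which we know of such a closure theorem. The method shows that the sum is again of type (D), so it cannot reach sums outside that class.

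Linear relations need not be of type (D). The sum of two of them was treated by Voisei [21] under a domain condition. For a linear $L$ and a nonlinear $B$, maximality of $L+B$ was proved under the condition $\operatorname{dom}L\cap\operatorname{int}\operatorname{dom}B\neq\emptyset$, first for normal cones [3], then for subdifferentials [24], and then for all maximal monotone $B$ [4]. Some restriction on the operators is unavoidable. Yang [22] has shown that even this interior-point condition is insufficient for two arbitrary maximal monotone operators; see also [5].

We show that the closure theorem holds in every Banach space when each summand is *either linear or of type (D)*, the linear summands being represented by their quadratic forms (Theorem 3.1). For sets, the result reads as follows. Put

$$\varphi_L(v,x^{**})=\sup\{\langle v,x\rangle+\langle x^{**},u\rangle-\langle u,x\rangle \mid u\in Lx\}.$$

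If $\operatorname{dom}L\cap C\cap D\neq\emptyset$ and the set

$$\operatorname{Epi}\varphi_L+\{(v,0,r)\mid (v,r)\in\operatorname{Epi}\sigma_C+\operatorname{Epi}\sigma_D\} \tag{3}$$

is weak* closed, then $L+N_C+N_D$ is maximal monotone and equals $L+N_{C\cap D}$. The case $L=0$ is the theorem of [12]. Example 3.1 satisfies these hypotheses, although the interior-point-like conditions fail and the sum is not of type (D).

The proof moves the problem to the graph of $L$, and then to a completion of that graph modelled on the form domain in the Friedrichs extension. Baire's theorem turns the closure condition into the bound on multipliers that is needed to pass between these two spaces.

## 2. Preliminaries

All spaces are real. The dual and bidual of a Banach space $X$ are $X^*$ and $X^{**}\supset X$, and every pairing is written $\langle\cdot,\cdot\rangle$. For a subset of a dual space, $\operatorname{cl}$ denotes the weak* closure. The **indicator function**, **support function** and **normal cone** of $C$ are $\delta_C$, $\sigma_C$ and $N_C$, and $\operatorname{cone}C=\{\lambda x\mid\lambda\ge0,\ x\in C\}$. The **conjugate** and **epigraph** of $f$ are $f^*$ and $\operatorname{Epi}f$. The conjugate of a function on $X\times X^*$ is defined on $X^*\times X^{**}$.

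If $f_1,\dots,f_n$ are proper lower semicontinuous convex functions on a Banach space whose domains have a common point, then (see [13, 10])

$$\operatorname{Epi}(f_1+\dots+f_n)^*=\operatorname{cl}(\operatorname{Epi}f_1^*+\dots+\operatorname{Epi}f_n^*). \tag{4}$$

By the Attouch–Brezis theorem [1], the closure can be omitted when $n=2$ and $\operatorname{cone}(\operatorname{dom}f_1-\operatorname{dom}f_2)$ is a closed subspace.

We identify an operator $A:X\rightrightarrows X^*$ with its graph. A pair $(z,z^*)$ is **monotonically related** to $A$ if $\langle u-z^*,x-z\rangle\ge0$ for all $(x,u)\in A$. A monotone operator is maximal when it contains every such pair.

A **representative function** of a maximal monotone $A$ is a proper lower semicontinuous convex function $h$ on $X\times X^*$ such that $h(x,u)\ge\langle u,x\rangle$, with equality on $A$. For such a function and for $x\in X$, we have (see [14] or [9, Proposition 1.1])

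$$h^*(u,x)=\langle u,x\rangle\iff u\in Ax. \tag{5}$$

A maximal monotone $A$ is of **type (D)** if and only if [19]

$$\inf_{(x,u)\in A}\langle u-v,x-x^{**}\rangle\le0,\qquad\forall (v,x^{**})\in X^*\times X^{**}. \tag{6}$$

We use only this characterization. It implies that $h^*(v,x^{**})\ge\langle x^{**},v\rangle$ for every representative function $h$ of $A$. The subdifferential of a proper lower semicontinuous convex $f$ is of type (D), with representative function $f(x)+f^*(u)$.

A **linear relation** is an operator whose graph is a linear subspace. If $L$ is a maximal monotone linear relation, then its graph is norm closed and

$$q_L(x,u):=\langle u,x\rangle+\delta_L(x,u)$$

is a representative function of $L$. Its conjugate is the function $\varphi_L$ of the introduction.

We need the following theorem of Marques Alves and Svaiter. It is obtained by applying [18, Theorems 3.4 and 4.2] to the lower semicontinuous hull of $h$.

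**Theorem 2.1** ([18]). *Let $Z$ be a Banach space and let $h$ be a proper convex function on $Z\times Z^*$. Suppose that $h$ and $h^*$ majorize the pairings on $Z\times Z^*$ and $Z^*\times Z^{**}$, respectively. Put $S=\{(z,\zeta)\in Z\times Z^*\mid h^*(\zeta,z)=\langle\zeta,z\rangle\}$. Then:*

(a) *$S$ is maximal monotone.*

(b) *$S$ is the set on which the norm lower semicontinuous hull of $h$ equals the pairing.*

(c) *If $\varepsilon>0$ and $h(z,\zeta)<\langle\zeta,z\rangle+\varepsilon^2$, then some $(z',\zeta')\in S$ satisfies $\|z'-z\|<\varepsilon$ and $\|\zeta'-\zeta\|<\varepsilon$.*

In the next two lemmas, $J:G\to W$ is a bounded linear map with dense range between Banach spaces. Thus $J^*$ is injective. The first lemma is a form of the uniform boundedness principle.

**Lemma 2.1.** *Let $Z$ be a Banach space and let $\Omega\subset G^*\times Z$ be a nonempty norm closed convex set contained in $J^*W^*\times Z$. Then there is $M>0$ such that*

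$$\|\eta\|\le M(1+\|J^*\eta\|+\|z\|)\qquad\text{whenever }(J^*\eta,z)\in\Omega.$$

*Proof.* The function $p(\xi)=\sup\{\langle\xi,g\rangle\mid\|Jg\|\le1\}$ is lower semicontinuous on $G^*$, and $p(J^*\eta)=\|\eta\|$. By Baire's theorem there are $\omega_0=(\xi_0,z_0)\in\Omega$ and $\rho,N>0$ such that $p(\xi)\le N$ for all $(\xi,z)\in\Omega$ within distance $\rho$ of $\omega_0$.

Given $\omega=(\xi,z)\in\Omega$, let $t=\rho/(\rho+\|\omega-\omega_0\|)$. By convexity of $\Omega$, we have $p(t\xi+(1-t)\xi_0)\le N$. Hence

$$p(\xi)\le 2N/t=2N(1+\|\omega-\omega_0\|/\rho),$$

which gives the estimate. □

**Lemma 2.2.** *Let $h$ satisfy the hypotheses of Theorem 2.1 on $W\times W^*$, and let $S$ be the associated operator. Suppose that $\operatorname{dom}h\subset JG\times W^*$, and that the function $\Phi(g,\eta)=h(Jg,\eta)$ satisfies $\operatorname{dom}\Phi^*\subset J^*W^*\times W^{**}$. Give $S$ the metric*

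$$d\big((v,\eta),(v',\eta')\big)=\|v-v'\|+\|J^*\eta-J^*\eta'\|+|\langle\eta,v\rangle-\langle\eta',v'\rangle|.$$

*Then:*

(i) *$(S,d)$ is complete. If $(v_n,\eta_n)\to(v,\eta)$ in $(S,d)$, then $(\eta_n)$ is bounded and converges weak\* to $\eta$.*

(ii) *$S\cap(JG\times W^*)$ is dense in $(S,d)$.*

*Proof.* The assumption on $\operatorname{dom}h$ gives

$$\Phi^*(J^*\eta,v^{**})=h^*(\eta,v^{**}). \tag{7}$$

The set $\Omega=\{(\xi,v,r)\in G^*\times W\times\mathbb R\mid\Phi^*(\xi,v)\le r\}$ is closed and convex. It contains $(J^*\eta,v,\langle\eta,v\rangle)$ for each $(v,\eta)\in S$. So Lemma 2.1 provides $M>0$ with

$$\|\eta\|\le M\big(1+\|J^*\eta\|+\|v\|+|\langle\eta,v\rangle|\big),\qquad\forall(v,\eta)\in S. \tag{8}$$

(i) Let $(v_n,\eta_n)$ be a Cauchy sequence. Then $v_n$ converges to some $v$, and $(\eta_n)$ is bounded by (8). Since $(\eta_n)$ converges pointwise on the dense subspace $JG$, it has a weak* limit $\eta$. It follows that $J^*\eta_n\to J^*\eta$ in norm and that $\langle\eta_n,v_n\rangle\to\langle\eta,v\rangle$. The pair $(v,\eta)$ is monotonically related to $S$, so it belongs to $S$ and is the $d$-limit of the sequence.

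(ii) Define $h_G$ on $G\times G^*$ by $h_G(g,J^*\eta)=h(Jg,\eta)$, with value $+\infty$ off $G\times J^*W^*$. This function is proper and convex and majorizes the pairing. Its conjugate is

$$h_G^*(\xi,g^{**})=\Phi^*(\xi,J^{**}g^{**}).$$

If this value is finite, then $\xi=J^*\eta$ for some $\eta$, and by (7) the value is at least $\langle J^{**}g^{**},\eta\rangle=\langle g^{**},\xi\rangle$. Thus Theorem 2.1 applies to $h_G$, and the associated operator is

$$S_G=\{(g,J^*\eta)\mid(Jg,\eta)\in S\}.$$

Let $(v,\eta)\in S$. By Theorem 2.1(b) there are $g_n'\in G$ and $\eta_n'\in W^*$ such that $(Jg_n',\eta_n')\to(v,\eta)$ in norm and

$$h(Jg_n',\eta_n')-\langle\eta_n',Jg_n'\rangle\to0.$$

By Theorem 2.1(c), applied to $h_G$, there are $(g_n,J^*\eta_n)\in S_G$ with $\|g_n-g_n'\|\to0$ and $\|J^*\eta_n-J^*\eta_n'\|\to0$. Writing $v_n=Jg_n$, we obtain

$$(v_n,\eta_n)\in S,\qquad v_n\to v,\qquad J^*\eta_n\to J^*\eta.$$

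Choose $g\in G$ with $\|Jg-v\|<1/(2M)$. For large $n$,

$$|\langle\eta_n,v_n\rangle|\le\|J^*\eta_n\|\,\|g\|+\frac{\|\eta_n\|}{2M}.$$

Substitution in (8) shows that $(\eta_n)$ is bounded. Hence $\eta_n\to\eta$ weak* and $\langle\eta_n,v_n\rangle\to\langle\eta,v\rangle$, so $(v_n,\eta_n)\to(v,\eta)$ in $(S,d)$. □

## 3. The sum theorem and the intersection formula

We first treat the sum of one linear relation and one operator $B$ that is described by dual data. In the main theorem, $B$ will collect all the summands of type (D).

**Lemma 3.1.** *Let $L$ be a maximal monotone linear relation on a Banach space $Y$, and let $h:Y\times Y^*\to\mathbb R\cup\{+\infty\}$ be a convex function that majorizes the pairing. Let $K\subset\operatorname{Epi}h^*$ be a countable union of weak\* compact sets such that $r\ge\langle y^{**},w\rangle$ for all $(w,y^{**},r)\in K$. Put*

$$B=\{(y,w)\in Y\times Y^*\mid(w,y,\langle w,y\rangle)\in K\},\qquad F(y,u,w)=q_L(y,u)+h(y,w).$$

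*Suppose that $F$ is proper and that, whenever $F^*(y^*,u^{**},y^{**})<+\infty$, there is $(w,y^{**},r)\in K$ with*

$$\varphi_L(y^*-w,u^{**})+r\le F^*(y^*,u^{**},y^{**}). \tag{9}$$

*Then every pair that is monotonically related to $L+B$ belongs to $L+B$.*

*Proof.* Let $(z,z^*)$ be monotonically related to $L+B$. Let $G$ be the graph of $L$, regarded as a Banach space. The quadratic form $(y,u)\mapsto\langle u,y\rangle$ is continuous and nonnegative on $G$. So there are a Hilbert space $(H,|\cdot|)$ and a bounded linear map $R:G\to H$ with dense range such that $|Rg|^2=\langle u,y\rangle$ for $g=(y,u)\in G$. Define

$$Jg=(y,Rg,\langle u,z\rangle)\in Y\times H\times\mathbb R,$$

and let $W$ be the norm closure of $JG$. For $w\in Y^*$ and $a\in H$, let $[w,a]\in W^*$ be the functional $(y,b,t)\mapsto\langle w,y\rangle+\langle a,b\rangle$. The assumption on $(z,z^*)$ becomes

$$|b|^2-t+\langle w-z^*,y-z\rangle\ge0,\qquad\forall(y,b,t)\in JG,\ \forall w\in By. \tag{10}$$

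*Step 1. The operator*

$$S=\{((y,b,t),[w,2b])\mid(y,b,t)\in W,\ w\in By\} \tag{11}$$

*is maximal monotone on $W$ and has properties* (i) *and* (ii) *of Lemma 2.2.*

For $v=(y,b,t)\in JG$ and $\eta\in W^*$, let

$$\hat h(v,\eta)=\inf\{h(y,w)+|b|^2+\tfrac14|a|^2\mid\eta=[w,a]\},$$

and let $\hat h(v,\eta)=+\infty$ if $v\notin JG$. The function $\hat h$ is convex and majorizes the pairing. It is proper because $F$ is proper. Put $\Phi(g,\eta)=\hat h(Jg,\eta)$.

Regard $W^{**}$ as a subspace of $Y^{**}\times H\times\mathbb R$. We claim that, for $\xi\in G^*$ and $v^{**}=(y^{**},b,t)\in W^{**}$,

$$\Phi^*(\xi,v^{**})=|b|^2+\min\{r+\tfrac14|a|^2\mid(w,y^{**},r)\in K,\ a\in H,\ \xi=J^*[w,a]\}, \tag{12}$$

where $\min\emptyset=+\infty$. Extend $\xi$ to a functional $(y^*,u^{**})$ on $Y\times Y^*$. Maximizing over $a$ in the definition of $\Phi^*$ gives

$$\Phi^*(\xi,v^{**})=|b|^2+F^*(y^*,u^{**},y^{**}).$$

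If $(w,r,a)$ is admissible in (12), then for all $g=(y,u)\in G$ and $w'\in Y^*$,

$$\langle\xi,g\rangle+\langle y^{**},w'\rangle-F(y,u,w')\le h^*(w,y^{**})+\langle a,Rg\rangle-|Rg|^2\le r+\tfrac14|a|^2.$$

This proves the inequality $\le$ in (12). Conversely, suppose that $\Phi^*(\xi,v^{**})$ is finite, and take $(w,y^{**},r)$ as in (9). Then

$$\gamma:=\varphi_L(y^*-w,u^{**})=\sup_{g=(y,u)\in G}\{\langle\xi,g\rangle-\langle w,y\rangle-|Rg|^2\}$$

is finite and nonnegative. Replacing $g$ by its multiples yields $|\langle\xi,g\rangle-\langle w,y\rangle|\le2\sqrt\gamma\,|Rg|$. Hence $\xi=J^*[w,a]$ for some $a\in H$ with $\frac14|a|^2\le\gamma$. Together with (9), this proves (12).

By (12), $\operatorname{dom}\Phi^*\subset J^*W^*\times W^{**}$. Since $\hat h^*(\eta,v^{**})=\Phi^*(J^*\eta,v^{**})$ and $J^*$ is injective, we also have

$$\hat h^*(\eta,v^{**})-\langle v^{**},\eta\rangle=\min\{r-\langle y^{**},w\rangle+|b-\tfrac12a|^2\mid(w,y^{**},r)\in K,\ \eta=[w,a]\}.$$

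The right-hand side is nonnegative. For $v^{**}\in W$ it vanishes exactly on the set (11). Theorem 2.1 and Lemma 2.2 now apply to $\hat h$.

*Step 2. The vector $e=(0,0,1)$ does not belong to $W$.*

Write $K=\bigcup_N K_N$ with each $K_N$ weak* compact, and hence bounded. Let $S_N$ be the set of points in (11) for which $w$ can be chosen with $(w,y,\langle w,y\rangle)\in K_N$.

Each $S_N$ is closed in $(S,d)$. Indeed, suppose that $((y_n,b_n,t_n),[w_n,2b_n])$ converges to $((y,b,t),\eta)$, with $w_n$ chosen in this way. Any weak* cluster point $w$ of the bounded sequence $(w_n)$ satisfies $(w,y,\langle w,y\rangle)\in K_N$ and $\eta=[w,2b]$. By Baire's theorem, some $S_N$ has an interior point $(v_0,\eta_0)$.

Suppose that $e\in W$. For each $\tau\in\mathbb R$, the map $(v,\eta)\mapsto(v+\tau e,\eta)$ is an isometry of $S$ onto itself that maps $S_N$ onto $S_N$. Thus $(v_0+\tau e,\eta_0)$ is also an interior point of $S_N$. By Lemma 2.2(ii), there is $(y,b,t)\in JG$ within distance $1$ of $v_0+\tau e$, together with some $w$ such that $(w,y,\langle w,y\rangle)\in K_N$. As $\tau\to+\infty$, the vectors $y$, $b$ and $w$ stay bounded while $t\to+\infty$. This contradicts (10).

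*Step 3. There is $\hat v=(z,\hat b,\hat t)\in W$ with $|\hat b|^2\le\hat t$.*

By Step 2 there is $\kappa>0$ such that

$$|t|\le\kappa(\|y\|+|b|),\qquad\forall(y,b,t)\in W. \tag{13}$$

Otherwise, after scaling to $t=1$, we would find a sequence in $W$ converging to $e$.

For each $n\ge1$, Fenchel duality and the maximality of $L$ give

$$\inf_{(y,u)\in L}\{\langle u,y-z\rangle+n\|y-z\|\}=\max_{\|w\|\le n}\ \inf_{(y,u)\in L}\langle u-w,y-z\rangle\le0.$$

Fenchel duality applies because $(y,u)\mapsto\langle u,y-z\rangle$ is convex on $G$ and the norm is continuous. We may therefore choose $(y_n,b_n,t_n)\in JG$ with

$$|b_n|^2-t_n+n\|y_n-z\|\le1/n.$$

By (13),

$$|b_n|^2-\kappa|b_n|+(n-\kappa)\|y_n-z\|\le\kappa\|z\|+1.$$

So $(b_n)$ is bounded and $y_n\to z$. By (13) again, $(t_n)$ is bounded. A subsequence of $(y_n,b_n,t_n)$ thus converges weakly to some $\hat v=(z,\hat b,\hat t)\in W$. Weak lower semicontinuity of the norm gives $|\hat b|^2\le\hat t$.

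*Step 4. The pair $(z,z^*)$ belongs to $L+B$.*

Let $\hat\eta\in W^*$ be the functional $(y,b,t)\mapsto\langle z^*,y\rangle+t$. If $(v,\eta)=((y,b,t),[w,2b])\in S$ with $v\in JG$ and $w\in By$, then

$$\langle\eta-\hat\eta,v-\hat v\rangle=\langle w-z^*,y-z\rangle+2\langle b,b-\hat b\rangle-t+\hat t.$$

Using (10), we obtain

$$\langle\eta-\hat\eta,v-\hat v\rangle\ge|b-\hat b|^2+\hat t-|\hat b|^2\ge0. \tag{14}$$

By Lemma 2.2, (14) extends to every $(v,\eta)\in S$. Since $S$ is maximal, $(\hat v,\hat\eta)\in S$. Inserting this pair in (14) gives $\hat t=|\hat b|^2$.

By (11), $\hat\eta=[w,2\hat b]$ for some $w\in Bz$. That is,

$$t+\langle z^*-w,y\rangle=2\langle\hat b,b\rangle,\qquad\forall(y,b,t)\in W.$$

At $\hat v$ this says that $\langle z^*-w,z\rangle=|\hat b|^2$. Using it also at $Jg$, for $g=(y,u)\in L$, we get

$$\langle u-(z^*-w),y-z\rangle=|Rg|^2-2\langle\hat b,Rg\rangle+|\hat b|^2\ge0.$$

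As $L$ is maximal, $z^*-w\in Lz$. Hence $z^*\in(L+B)z$. □

We can now state the closure condition, which has the form used in [6, 7, 8]. Let $h_1,\dots,h_n$ be representative functions of maximal monotone operators $A_1,\dots,A_n$ on $X$. Let $D_i$ be the projection of $\operatorname{dom}h_i$ onto $X$. This is a convex set containing $\operatorname{dom}A_i$. Put

$$E=\Big\{\Big(\sum_{i=1}^n u_i,\,x_1^{**},\dots,x_n^{**},\,r\Big)\ \Big|\ \sum_{i=1}^n h_i^*(u_i,x_i^{**})\le r\Big\}\subset X^*\times(X^{**})^n\times\mathbb R.$$

If $f_i(x,w_1,\dots,w_n)=h_i(x,w_i)$, then $E=\operatorname{Epi}f_1^*+\dots+\operatorname{Epi}f_n^*$. For $I\subset\{1,\dots,n\}$, consider the following condition.

> $(\mathrm C_I)$ The sets $D_1,\dots,D_n$ have a common point, and $E$ contains every point of $\operatorname{cl}E$ whose coordinates $x_i^{**}$, $i\in I$, are all equal.

It holds for every $I$ if the domains of the operators meet and $E$ is weak* closed.

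**Theorem 3.1.** *Let $A_1,\dots,A_n$ be maximal monotone operators on a Banach space $X$, and let $0\le k\le n$. For $i\le k$, suppose that $A_i$ is a linear relation and let $h_i=q_{A_i}$. For $i>k$, suppose that $A_i$ is of type (D) and let $h_i$ be any representative function of $A_i$. If $(\mathrm C_I)$ holds with $I=\{k+1,\dots,n\}$, then $A_1+\dots+A_n$ is maximal monotone.*

*Proof.* We may assume that $k\ge1$, since adjoining the zero operator only multiplies $E$ by a factor $X^{**}$. Let $f=f_1+\dots+f_n$. By (4), $\operatorname{cl}E=\operatorname{Epi}f^*$.

Let $Y=X^k$ and let $\Delta:X\to Y$ be the diagonal map, so that $\Delta^*$ adds the coordinates. The product $L=A_1\times\dots\times A_k$ is a maximal monotone linear relation on $Y$, and

$$\varphi_L(y^*,u^{**})=\sum_{i\le k}h_i^*(y_i^*,u_i^{**}).$$

With empty sums equal to zero, define

$$h(\Delta x,w)=\inf\Big\{\sum_{i>k}h_i(x,w_i)\ \Big|\ \sum_{i>k}w_i=\Delta^*w\Big\},$$

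and let $h(y,w)=+\infty$ for $y\notin\Delta X$. This function is convex and majorizes the pairing. Define also

$$K=\Big\{(w,\Delta^{**}x^{**},r)\ \Big|\ \sum_{i>k}h_i^*(u_i,x^{**})\le r\ \text{ for some }u_i\text{ with }\sum_{i>k}u_i=\Delta^*w\Big\}.$$

The set $K$ is the image of a weak* closed subset of a dual Banach space under a weak* continuous linear map. It is therefore a countable union of weak* compact sets. The Fenchel–Young inequality gives $K\subset\operatorname{Epi}h^*$. Since $A_i$ is of type (D) for $i>k$, each point of $K$ satisfies $r\ge\langle\Delta^{**}x^{**},w\rangle$. By (5), the operator $B$ of Lemma 3.1 is

$$B=\Big\{(\Delta x,w)\ \Big|\ \Delta^*w\in\sum_{i>k}A_ix\Big\}.$$

The function $F$ of Lemma 3.1 is proper because the sets $D_i$ meet. To verify (9), suppose that $F^*(y^*,u^{**},y^{**})$ is finite. Adding an element of $\ker\Delta^*$ to $w$ does not change $F$. So $y^{**}$ annihilates $\ker\Delta^*$, which means that $y^{**}=\Delta^{**}x^{**}$ for some $x^{**}\in X^{**}$. Since $\Delta^*$ is onto, it follows that

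$$F^*(y^*,u^{**},y^{**})=f^*(\Delta^*y^*,u_1^{**},\dots,u_k^{**},x^{**},\dots,x^{**}).$$

By $(\mathrm C_I)$ there are $u_1,\dots,u_n\in X^*$ with sum $\Delta^*y^*$ such that

$$\sum_{i\le k}h_i^*(u_i,u_i^{**})+\sum_{i>k}h_i^*(u_i,x^{**})\le F^*(y^*,u^{**},y^{**}).$$

Thus (9) holds with $w=y^*-(u_1,\dots,u_k)$ and $r=\sum_{i>k}h_i^*(u_i,x^{**})$.

Now let $(x_0,x_0^*)$ be monotonically related to the monotone operator $A_1+\dots+A_n$, and choose $z^*\in Y^*$ with $\Delta^*z^*=x_0^*$. Each point of $L+B$ has the form $(\Delta x,y^*)$ with $\Delta^*y^*\in(A_1+\dots+A_n)x$. So $(\Delta x_0,z^*)$ is monotonically related to $L+B$, and by Lemma 3.1 it belongs to $L+B$. Applying $\Delta^*$ gives $x_0^*\in(A_1+\dots+A_n)x_0$. □

The case $k=0$ is the known closure theorem for operators of type (D). For subdifferentials, the bidual variables of the nonlinear summands can be removed from the condition.

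**Corollary 3.1.** *Let $L$ be a maximal monotone linear relation on $X$. Let $g_1,\dots,g_m$ be proper lower semicontinuous convex functions that are all finite at some point of $\operatorname{dom}L$. If*

$$E_0=\operatorname{Epi}\varphi_L+\{(v,0,r)\mid(v,r)\in\operatorname{Epi}g_1^*+\dots+\operatorname{Epi}g_m^*\}$$

*is weak\* closed, then $L+\partial g_1+\dots+\partial g_m$ is maximal monotone and equals $L+\partial(g_1+\dots+g_m)$.*

*Proof.* By (4), $E_0$ is the epigraph of the conjugate $\psi$ of the proper function $q_L(x,u)+\sum_i g_i(x)$. Represent $\partial g_i$ by $g_i(x)+g_i^*(u)$. The conjugate of this function is $g_i^*(u)+g_i^{**}(x^{**})$, where $g_i^{**}$ is taken on $X^{**}$. The set $E$ is then the epigraph of

$$(v,x_0^{**},\dots,x_m^{**})\mapsto\psi(v,x_0^{**})+\sum_{i=1}^m g_i^{**}(x_i^{**}).$$

This function is weak* lower semicontinuous, so Theorem 3.1 applies. The sum is contained in the monotone operator $L+\partial(g_1+\dots+g_m)$, and maximality gives equality. □

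**Corollary 3.2.** *Let $L$ be a maximal monotone linear relation on $X$, and let $C,D$ be closed convex sets with $\operatorname{dom}L\cap C\cap D\ne\emptyset$. If the set* (3) *is weak\* closed, then $L+N_C+N_D$ is maximal monotone and*

$$Lx+N_{C\cap D}(x)=Lx+N_C(x)+N_D(x),\qquad\forall x\in X.$$

*If, in addition, $L$ is single-valued and everywhere defined, then* (1) *holds.*

*Proof.* Apply Corollary 3.1 to $\delta_C$ and $\delta_D$. For the last assertion, cancel $Lx$. □

For $L=0$ we have $\varphi_L(v,x^{**})=\delta_{\{0\}}(v)$. The set (3) is then the product of $\operatorname{Epi}\sigma_C+\operatorname{Epi}\sigma_D$ with $X^{**}$, and we recover [12, Theorem 3.1].

The usual argument shows that the closure condition survives the addition of a summand satisfying an interior-point-like condition.

**Proposition 3.1.** *Let $h_1,\dots,h_{n+1}$ be representative functions of arbitrary maximal monotone operators on $X$, and let $I\subset\{1,\dots,n\}$. Suppose that $h_1,\dots,h_n$ satisfy $(\mathrm C_I)$ and that $\operatorname{cone}\big((D_1\cap\dots\cap D_n)-D_{n+1}\big)$ is a closed subspace. Then $h_1,\dots,h_{n+1}$ satisfy $(\mathrm C_I)$, and hence also $(\mathrm C_{I\cup\{n+1\}})$. In particular, for two operators, $E$ is weak\* closed whenever $\operatorname{cone}(D_1-D_2)$ is a closed subspace.*

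*Proof.* A nonempty convex set that generates a subspace contains $0$, so $D_1,\dots,D_{n+1}$ meet. Regard the $f_i$ as functions on $X\times(X^*)^{n+1}$, and let $f=f_1+\dots+f_n$. Then

$$\operatorname{dom}f-\operatorname{dom}f_{n+1}=\big((D_1\cap\dots\cap D_n)-D_{n+1}\big)\times(X^*)^{n+1}.$$

By the Attouch–Brezis theorem, $\operatorname{Epi}(f+f_{n+1})^*=\operatorname{Epi}f^*+\operatorname{Epi}f_{n+1}^*$. The coordinates $x_1^{**},\dots,x_n^{**}$ vanish on $\operatorname{Epi}f_{n+1}^*$. So if a point of the left-hand side has equal coordinates $x_i^{**}$, $i\in I$, then so does its component in $\operatorname{Epi}f^*$. By $(\mathrm C_I)$, this component lies in $\sum_{i\le n}\operatorname{Epi}f_i^*$. The last assertion is the case $n=1$, $I=\emptyset$. □

In the next example the closure condition holds, but neither the interior-point-like conditions nor the closure theorem for type (D) applies. The operator is related to the example in [11].

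**Example 3.1.** Let $X=c_0$, with coordinates indexed by $n\ge0$. Let $C$ be the nonnegative cone, let $D=X$, and let

$$L=\{(x,u)\in c_0\times\ell_1\mid x_0=0,\ u_n=x_n-x_{n-1}\text{ for }n\ge1\}.$$

Below, $|\cdot|$ is the $\ell_2$ norm of the coordinates with $n\ge1$. For $(x,u)\in L$ we have $\sum_{n\ge1}u_n=0$ and $\langle u,x\rangle=\frac12|u|^2$, so $L$ is monotone.

To see that $L$ is maximal, let $(z,z^*)$ be monotonically related to it. Since $u_0$ is free, $z_0=0$. For $n\ge1$ put $s_n=\sum_{i\ge n}z_i^*$ and $b_n=z_n+s_n$. Summation by parts gives

$$\tfrac12|u|^2-\sum_{n\ge1}u_nb_n+\langle z^*,z\rangle\ge0$$

for every finitely supported $(u_n)_{n\ge1}$ with sum zero. The restriction on the sum can be dropped: spread the required correction evenly over $N$ remote coordinates, let $N\to\infty$, and use $b_n\to0$. Hence $b\in\ell_2$ and

$$\tfrac12|b|^2\le\langle z^*,z\rangle=\sum_{n\ge1}z_n^*b_n-\tfrac12|z^*|^2-\tfrac12s_1^2.$$

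Thus $s_1=0$ and $b_n=z_n^*$ for $n\ge1$. This gives $z_n=-s_{n+1}$ for all $n\ge0$, and so $(z,z^*)\in L$.

Every null sequence is dominated by a nonincreasing null sequence, and the latter has summable differences. It follows that

$$\operatorname{cone}(\operatorname{dom}L-C)=\{x\in c_0\mid x_0\le0\},$$

which is not a subspace. Also $\operatorname{int}C=\emptyset$.

To check the closure condition, split off the coordinate $n=0$ and write $L=N_{\{0\}}\times L'$ and $C=\mathbb R_+\times C'$. The domination argument shows that $\operatorname{dom}L'-C'$ is the whole space. By the Attouch–Brezis theorem, applied to $q_{L'}$ and $\delta_{C'\times\ell_1}$, the set (3) for $L'$ and $C'$ is weak* closed. The set (3) for $L$ and $C$ is the product of this set with $\mathbb R\times\{0\}$, so it is weak* closed too. By Corollary 3.2, $L+N_C$ is maximal monotone.

Finally, let $x^{**}=(0,1,1,\dots)$ and $e_1=(0,1,0,\dots)$. If $u\in Lx$ and $w\in N_C(x)\cup\{0\}$, then $w\le0$ and $\langle w,x\rangle=0$. Therefore

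$$\langle u+w-e_1,x-x^{**}\rangle\ge\tfrac12|u|^2-u_1+1\ge\tfrac12.$$

By (6), neither $L$ nor $L+N_C$ is of type (D).

## 4. Regularity and perturbations

The freedom to choose $L$ is useful even when only formula (1) is wanted. In a Hilbert space, one choice makes the closure condition necessary as well as sufficient. The argument rests on the known link between (1) and best approximation; compare [15].

**Proposition 4.1.** *Let $X$ be a Hilbert space, let $L$ be the identity, and let $C,D$ be closed convex sets with $C\cap D\ne\emptyset$. Then the set* (3) *is closed if and only if* (1) *holds.*

*Proof.* If (3) is closed, then it is weakly closed, and Corollary 3.2 gives (1).

Conversely, assume (1) and let $(v,y,r)$ belong to the closure of (3). By (4),

$$r\ge\max_{x\in C\cap D}\{\langle v+y,x\rangle-\|x\|^2\}.$$

At the maximizer $\bar x$ we have $v+y-2\bar x=u_1+u_2$ with $u_1\in N_C(\bar x)$ and $u_2\in N_D(\bar x)$. Since $\varphi_L(v,y)=\frac14\|v+y\|^2$,

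$$\varphi_L(v-u_1-u_2,y)+\sigma_C(u_1)+\sigma_D(u_2)=\langle v+y,\bar x\rangle-\|\bar x\|^2\le r.$$

So $(v,y,r)$ belongs to (3). □

For $L=0$ this equivalence fails even in Euclidean spaces [16]. In a Euclidean space, bounded linear regularity implies (1) [2, Theorem 3]. It therefore implies the condition of Proposition 4.1, whether or not the sets are cones.

We next consider nonlinear perturbations. A maximal monotone operator $T$ is of **type (FPV)** if, for every open convex set $U$ meeting $\operatorname{dom}T$, each pair in $U\times X^*$ that is monotonically related to $T\cap(U\times X^*)$ belongs to $T$. We use two known facts about a maximal monotone $T$.

- If $T+N_Q$ is maximal monotone for every closed convex $Q$ with $\operatorname{dom}T\cap\operatorname{int}Q\neq\emptyset$, then $T$ is of type (FPV) [20, Theorem 44.1].
- If $T$ is of type (FPV) and $M$ is maximal monotone with $\operatorname{dom}M=X$, then $T+M$ is maximal monotone [23].

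**Proposition 4.2.** *Under the hypotheses of Theorem 3.1, the operator $T=A_1+\dots+A_n$ is of type (FPV). Hence $T+M$ is maximal monotone for every maximal monotone $M$ with $\operatorname{dom}M=X$.*

*Proof.* Let $Q$ be closed and convex with $\operatorname{dom}T\cap\operatorname{int}Q\neq\emptyset$. Adjoin the operator $N_Q$, which is of type (D), with representative function $\delta_Q(x)+\sigma_Q(u)$. Since $\operatorname{cone}\big((D_1\cap\dots\cap D_n)-Q\big)=X$, Proposition 3.1 shows that the enlarged family satisfies the hypotheses of Theorem 3.1. Thus $T+N_Q$ is maximal monotone, and the two facts above complete the proof. □

The restriction on the summands in Theorem 3.1 cannot simply be deleted. Boţ [5, Corollary 5] exhibits a maximal monotone operator $A$ and a normal cone $N_C$ that satisfy Rockafellar's interior-point condition, although $A+N_C$ is not maximal. By Proposition 3.1, the set $E$ of this pair is weak* closed for every choice of representative functions. So a single unrestricted summand is enough to make the closure condition insufficient.

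## 5. Conclusion and further research

We have extended the closure theorem for the normal cone intersection formula to finite sums of maximal monotone operators that are linear or of type (D), in every Banach space. For this class, Theorem 3.1 answers the question raised in [12], and it covers sums that are not of type (D). Unlike the interior-point theorem of [4], it restricts the nonlinear summands.

The proof uses the particular representative function $q_L$ of a linear summand, and we do not know whether an arbitrary representative function would serve. It would also be of interest to find the largest class of operators, containing the normal cones, for which weak* closedness of $E$ forces maximality of the sum.
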